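# On the Risk and the Spectral Gap of Bayes Procedures for Quadratic Functionals

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study Bayes estimators of $Q(x)=\sum_j\lambda_jx_j^2$, $\lambda_j>0$, in the Gaussian sequence model with noise level $\sigma$. Consider all priors whose posterior satisfies, for almost all data, a Poincaré inequality with constant $\tau$ in the norm $\sqrt Q$. Let $R(\tau)$ be the smallest maximum root mean squared error that their Bayes estimators can achieve over a set $\Sigma$. If $\Sigma$ is solid, orthosymmetric and quadratically convex, and $Q$ is bounded on it, we show that $R(\tau)$ equals
$$\sup_{x\in\Sigma,\;u>0}\ \frac1{1+e^u}\sum_j\lambda_j\min\Big(x_j^2,\frac{u\lambda_j\sigma^4}{2\tau}\Big),$$
up to a factor $1+O(\delta)$ and an additive multiple of the error of an estimator truncated at $m$. Here $m$ is any index with $\delta=\sigma^2\max_{j\le m}\lambda_j/\tau\le1/30$.

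For polynomial weights on hyperrectangles and ellipsoids, this gives the exact asymptotic constant in an intermediate range of $\tau$. It also gives the order of the smallest $\tau$ compatible with the minimax rate at low smoothness. For $\int f^2$ with smoothness below $1/2$, that $\tau$ exceeds the Gaussian value $\sigma^2$ by a power of $1/\sigma$. The lower bound is a hypercube inequality for posterior means. It is attained by normal scale mixtures with one hyperparameter.

*AMS subject classifications.* Primary 62C10; secondary 62G20, 60E15.

*Key Words and Phrases.* Quadratic functionals, Bayes estimator, hypercube, Poincaré inequality, hierarchical prior, exact constant.

## 1. Introduction

Minimax rates for quadratic functionals were found by Bickel and Ritov (1988), Donoho and Nussbaum (1990) and Fan (1991). Simple quadratic estimators attain them. Bayes procedures have fared less well. Fan (1991, Section 7c) observed that priors with independent coordinates cannot deliver the optimal lower bound in the nonregular case, although a mixture of the origin and a hypercube does. Ritov *et al* (2014) and Castillo and Rousseau (2015) found that standard priors give biased estimators of $\int f^2$ at low smoothness.

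Fan's successful prior has two well separated components, whereas Gaussian priors have well conditioned posteriors. This suggests a question that seems not to have been raised: *how ill conditioned must a posterior be, if it is to estimate a quadratic functional with a given accuracy?*

We observe
$$y_j=x_j+\sigma z_j,\qquad j=1,2,\dots,\tag{1.1}$$
where the $z_j$ are independent standard normal variables and $x\in\Sigma\subset\ell_2$. The object of interest is
$$Q(x)=\sum_j\lambda_jx_j^2,\qquad \lambda_j>0.\tag{1.2}$$
A prior is any probability measure $\Pi$ on $\ell_2$. It may depend on $\sigma$, $Q$ and $\Sigma$, and it need not be supported on $\Sigma$. We write $\Pi_y$ for the posterior, $\theta$ for a draw from it, and $\hat Q_\Pi=\int Q\,d\Pi_y$ for the Bayes estimator. The laws $P_x$, $x\in\ell_2$, are equivalent, so the phrase "almost every $y$" is unambiguous.

Let $\tau(\Pi)$ be the smallest $\tau$ such that, for almost every $y$,
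$$\operatorname{Var}_{\Pi_y}(F)\le\tau\int\sum_j\lambda_j^{-1}(\partial_jF)^2\,d\Pi_y\tag{1.3}$$
for all smooth, compactly supported functions $F$ of finitely many coordinates. This is the Poincaré constant in the norm $\sqrt Q$. For a smooth posterior it is the inverse spectral gap of the Langevin diffusion in that norm. When $Q(x)=\|x\|^2$, every Gaussian prior has $\tau(\Pi)\le\sigma^2$.

Our aim is to compute
$$R(\tau)=\inf_{\Pi:\ \tau(\Pi)\le\tau}\ \sup_{x\in\Sigma}\ \big\{E_x(\hat Q_\Pi-Q(x))^2\big\}^{1/2}.\tag{1.4}$$
The answer is expressed through
$$\Psi(\tau)=\sup_{x\in\Sigma,\;u>0}\ \frac1{1+e^u}\sum_j\lambda_j\min\Big(x_j^2,\frac{u\lambda_j\sigma^4}{2\tau}\Big).\tag{1.5}$$

*Content.* Section 2 gives the lower bound, and Section 3 shows when it is attained. Rates and constants for hyperrectangles and ellipsoids are computed in Section 4. Section 5 shows that the ill conditioning is present for typical data. Earlier work is compared in Section 6, and the scope of the results is discussed in Section 7. Proofs are collected in Section 8.

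## 2. A hypercube bound for posterior means

Let $l=(l_1,\dots,l_n,0,0,\dots)$. For a vector of signs $\varepsilon$, let $\varepsilon l$ be the vertex with coordinates $\varepsilon_jl_j$. Fan's method uses vertices that cannot be distinguished from the origin. Ours may be easy to distinguish from it. Nevertheless, a well conditioned posterior responds to them only at a limited speed.

**Theorem 1.** *Let $\tau(\Pi)\le\tau$, and put*
$$\gamma=\max_{j\le n}\frac{l_j^2\,e^{l_j^2/(2\sigma^2)}}{\lambda_j\sigma^4}.$$
*Then*
$$2^{-n}\sum_\varepsilon E_{\varepsilon l}\,\hat Q_\Pi\ \le\ e^{2\tau\gamma}\,E_0\hat Q_\Pi.\tag{2.1}$$
*Consequently, the absolute bias of $\hat Q_\Pi$ is at least $Q(l)/(1+e^{2\tau\gamma})$ at the origin or at some vertex.*

Thus a posterior that reports a small value of $Q$ under pure noise can increase its report at most exponentially in $\gamma$. The value $Q(l)$ grows at most linearly in $\gamma$. The denominator in (1.5) comes from comparing the two.

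## 3. Priors that attain the bound

**Assumption A.** The set $\Sigma$ is nonempty and $\sup_\Sigma Q<\infty$. If $x\in\Sigma$ and $|x_j'|\le|x_j|$ for all $j$, then $x'\in\Sigma$. The set $\{(x_j^2):x\in\Sigma\}$ is convex.

Hyperrectangles and weighted $l_p$-bodies with $p\ge2$ have the last two properties. Denote the maximum risk of the truncated estimator $\sum_{j\le m}\lambda_j(y_j^2-\sigma^2)$ by
$$\rho_m^2=\sup_{x\in\Sigma}\Big\{\Big(\sum_{j>m}\lambda_jx_j^2\Big)^2+\sum_{j\le m}\lambda_j^2(2\sigma^4+4\sigma^2x_j^2)\Big\}.\tag{3.1}$$

**Theorem 2.** *Under Assumption A, let $m\ge1$ and $\tau>0$ satisfy $\delta=\sigma^2\max_{j\le m}\lambda_j/\tau\le1/30$. Then, with an absolute constant $C$,*
$$e^{-2\delta}\,\Psi(\tau)-\rho_m\ \le\ R(\tau)\ \le\ (1+C\delta)\,\Psi(\tau)+C\rho_m.\tag{3.2}$$
*The upper bound remains true if the error in (1.4) is replaced by that of a posterior draw,*
$$\Big\{E_x\int(Q(\theta)-Q(x))^2\,d\Pi_y(\theta)\Big\}^{1/2}.$$

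The idea of the construction is visible in a simpler prior. Take $\sigma=1$ and give $t$ the flat distribution on $[t_0,\infty)$. Given $t$, let
$$\theta_j\sim N\big(0,(e^{2\lambda_jt}-1)/2\big),\qquad j\le m,$$
independently, and let the other coordinates vanish. Given $t$ and $y$, we have $\theta_j\sim N(s_jy_j,s_j)$ with $s_j=\tanh(\lambda_jt)$. The log likelihood of $t$ is $\ell=\frac12\sum\{s_jy_j^2+\log(1-s_j)\}$, and
$$2\ell'(t)=\sum_{j\le m}\lambda_j(y_j^2-1)-E(Q(\theta)\mid t,y).$$
Integrating against the posterior density $p(t\mid y)$ gives
$$\hat Q_\Pi=\sum_{j\le m}\lambda_j(y_j^2-1)+2p(t_0\mid y).\tag{3.3}$$

So the Bayes estimator is the truncated estimator plus a boundary term. For $t_0=0$ the prior has the funnel shape described by Neal (2003). Raising $t_0$ cuts off the neck of the funnel, at the price of a larger boundary term. To reach the constant in (3.2), we optimize the weights and the law of $t$. We also correct $s_j$ slightly, so that (1.3) holds for every $y$.

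## 4. Hyperrectangles and ellipsoids

Let $\lambda_j=j^q$ with $q\ge0$. The case $q=0$ is $\int f^2$, and $q=2k$ models $\int(f^{(k)})^2$. For $\alpha>q/2$ and $L>0$, let $\Sigma$ be one of
$$\Sigma_H=\{x:|x_j|\le Lj^{-\alpha-1/2}\ \text{for all } j\},\qquad \Sigma_E=\Big\{x:\sum_j j^{2\alpha}x_j^2\le L^2\Big\}.$$
By Fan (1991, Corollaries 2–4), the minimax root mean squared error over either set is of order
$$\rho=\sigma+\sigma^{4(2\alpha-q)/(4\alpha+1)}.$$
Put
$$\omega=\frac{2\alpha-q}{2\alpha+q+1},\qquad \tau_0=\sigma^{2-2q/(2\alpha+1)},\qquad \tau_*=\sigma^4\rho^{-1/\omega}.$$
The benchmark $\tau_0$ is, up to rounding, the Poincaré constant of a flat prior on the first $\sigma^{-2/(2\alpha+1)}$ coordinates. We have $\tau_*/\tau_0\to\infty$ exactly when $\alpha<q+1/2$.

**Theorem 3.** *Fix $q,\alpha,L$ as above, and let $\sigma\to0$.*

*i) Uniformly in $\tau\ge\tau_0$,*
$$R(\tau)\asymp\rho+(\sigma^4/\tau)^\omega.$$

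*ii) If $\tau/\tau_0\to\infty$ and $\tau/\tau_*\to0$, then*
$$R(\tau)=(1+o(1))\,B\,L^{2(1-\omega)}\Big(\frac{\sigma^4}{2\tau}\Big)^\omega\max_{u>0}\frac{u^\omega}{1+e^u},\tag{4.1}$$
*where $B=1/\{\omega(2q+1)\}$ for $\Sigma_H$, and $B=(2\alpha+q+1)^{1-\omega}/(2q+1)$ for $\Sigma_E$.*

Since $R$ is nonincreasing, part i) has the following consequence.

**Corollary 1.** *If $\alpha<q+1/2$, then $R(\tau)=O(\rho)$ if and only if $\tau/\tau_*$ is bounded away from zero. For $\alpha\le q+1/4$, the critical value $\tau_*$ has the order of the minimax error $\rho$ itself.*

**Example 1.** Take $Q=\int f^2$ and $\sigma=N^{-1/2}$. The order of the smallest ratio $\tau/\sigma^2$ compatible with the minimax rate is
$$\begin{cases}N^{1/(4\alpha+1)},&0<\alpha\le1/4,\\ N^{(1-2\alpha)/(4\alpha)},&1/4\le\alpha<1/2.\end{cases}$$
For $\alpha\ge1/2$, the Gaussian value $\tau=\sigma^2$ suffices. In the range $1/4\le\alpha<1/2$ the parametric rate is available, but only to posteriors whose spectral gap is polynomially smaller than a Gaussian one.

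In the regular case, slightly more than $\tau_*$ gives an efficient posterior.

**Corollary 2.** *Let $\alpha>q+1/4$ and $\tau/\max(\tau_0,\tau_*)\to\infty$. There are priors with $\tau(\Pi)\le\tau$ such that, for each $x\in\Sigma$, the posterior law of*
$$\sigma^{-1}\Big\{Q(\theta)-Q(x)-2\sigma\sum_j\lambda_jx_jz_j\Big\}$$
*converges weakly, in $P_x$-probability, to $N(0,4\sum_j\lambda_j^2x_j^2)$.*

## 5. Typical observations

Definition (1.3) concerns the worst data. One might therefore hope that an accurate posterior is ill conditioned only on rare occasions. The next theorem, which assumes nothing about the form of the prior, rules this out for the logarithmic Sobolev constant. That constant is defined by (1.3) with $\frac12\operatorname{Ent}(F^2)$ in place of $\operatorname{Var}(F)$.

**Theorem 4.** *Let $l\neq0$ have finite support, and put $h=Q(l)$ and $\gamma_0=\max_jl_j^2/(\lambda_j\sigma^4)$. Suppose that*
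$$E_x\Pi_y\{|Q(\theta)-Q(x)|>h/5\}\le1/16$$
*at $x=0$ and at every vertex $x=\varepsilon l$. Then, with $P_0$-probability at least $5/8$,*
$$\Pi_y\{Q\le h/5\}\ge\tfrac12,\qquad \Pi_y\{Q\ge4h/5\}\ge\tfrac12e^{-\gamma_0h}.\tag{5.1}$$
*On this event, the logarithmic Sobolev constant of $\Pi_y$ is at least $h/(20\gamma_0h+30)$.*

**Corollary 3.** *In the setting of Section 4, there is $c>0$ with the following property. Suppose that $\rho\le r\le c$ and*
$$\sup_{x\in\Sigma}E_x\Pi_y\{|Q(\theta)-Q(x)|>r\}\le1/16.$$
*Then, with $P_0$-probability at least $5/8$, the logarithmic Sobolev constant of $\Pi_y$ is at least $c\,\sigma^4r^{-1/\omega}$. If $\alpha\le q+1/4$ and $r=O(\rho)$, then on the same event its Poincaré constant is at least of order $\rho$.*

## 6. Comparison with earlier work

Castillo and Rousseau (2015, Theorem 3.1) obtain a normal limit for the posterior of $\int f^2$ at smoothness above $1/4$, after subtracting a known bias. They leave open whether some prior can dispense with the correction. Corollary 2 supplies such priors on the classes of Section 4. Rosa (2026) studies the same functional under independent priors. Ritov *et al* (2014) argue that good priors exist in principle, and repair the estimator of a norm by a data-dependent prior. These works treat particular priors or questions of existence. Theorem 2 optimizes over all priors under a constraint on the posterior.

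Hoffmann, Rousseau and Schmidt-Hieber (2015) bound *expected* posterior tail probabilities from below by a two-point argument. Theorem 4 is in the same spirit, but it uses a hypercube and holds for *typical* data. Bandeira *et al* (2023) exhibit slow mixing for particular Gaussian priors in nonlinear models. Here the model is linear, and the small spectral gap is forced on every sufficiently accurate prior. Derumigny and Schmidt-Hieber (2023) study another unavoidable trade-off, between bias and sampling variance.

Several ingredients are borrowed:

- The random vertices are Fan's.
- The use of third posterior cumulants in Theorem 1 resembles calculations in the stochastic localization of Eldan (2013).
- Choosing quadratic weights by a minimax theorem follows Donoho and Nussbaum (1990).
- For equal weights, the prior in (3.3) is a relative of the harmonic prior of Stein (1981) and of the priors of Berger, Philippe and Robert (1998).
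- The variance decomposition for mixtures is standard; see Chafaï and Malrieu (2010).

## 7. Discussions

**a) Least favourable priors.** The same order of $\tau$ is necessary in Fan's original problem of finding a large Bayes risk. Let $\Pi$ be supported on $\Sigma$, with $\tau(\Pi)\le\tau$. Split $Q$ at $m$. Estimate the first part without bias, and apply (1.3) to the second. The Bayes risk is then at most
$$2\sup_\Sigma\sum_{j\le m}\lambda_j^2(2\sigma^4+4\sigma^2x_j^2)+8\tau\sup_\Sigma\sum_{j>m}\lambda_jx_j^2.$$
In Section 4, take $\alpha<q+1/4$ and $m\sim a\sigma^{-4/(4\alpha+1)}$. The bound becomes
$$O(a^{2q+1}\rho^2)+o(\rho^2)+O(a^{q-2\alpha}\tau\rho).$$
Since $a$ can be arbitrarily small, no prior with $\tau(\Pi)=o(\rho)$ has a Bayes risk of minimax order.

**b) Scope.** A small spectral gap is a geometric property of the posterior, and it does not imply computational hardness. Our posteriors can be sampled by drawing $t$ first and then $\theta$. The lower bounds use accuracy near the origin, and they say nothing about sets bounded away from it. We have not determined the exact constant when $\tau$ is comparable to $\tau_0$ or to $\tau_*$.

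## 8. Proofs

Replacing $x$ by $x/\sigma$ and $\lambda_j$ by $\sigma^2\lambda_j$ reduces the general statements to $\sigma=1$. Dividing $Q$ by a constant divides $\tau(\Pi)$ by the same constant.

**Proof of Theorem 1.** Let $\sigma=1$ and $m\ge n$, and put $Q_m(\theta)=\sum_{j\le m}\lambda_j\theta_j^2$. Fix $(y_j)_{j>m}$ outside a null set. As a function of $(y_1,\dots,y_m)$, the posterior is an exponential family with sufficient statistic $(\theta_1,\dots,\theta_m)$. Its Laplace transform is finite almost everywhere, and hence everywhere. By continuity and truncation, (1.3) holds for all $(y_1,\dots,y_m)$ and all polynomials $F$ in these coordinates.

Put $g(y)=\int Q_m\,d\Pi_y$ and $\bar\theta=\int\theta\,d\Pi_y$. Differentiation gives
$$\partial_j^2g=\operatorname{Cov}_{\Pi_y}\big(Q_m,(\theta_j-\bar\theta_j)^2\big).$$
Let $0\le c_j\le\gamma\lambda_j$ and $W=\sum_{j\le n} c_j(\theta_j-\bar\theta_j)^2$. By (1.3),
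$$\operatorname{Var}(Q_m)\le4\tau g,\qquad \operatorname{Var}(W)\le4\tau\sum_{j\le n}\frac{c_j^2}{\lambda_j}\operatorname{Var}(\theta_j)\le4\tau\gamma^2g.$$
The Cauchy–Schwarz inequality gives, at every $y$,
$$\Big|\sum_{j\le n}c_j\,\partial_j^2g\Big|\le4\tau\gamma\,g.\tag{8.1}$$
The posterior covariance of $(\theta_1,\dots,\theta_m)$ is bounded by (1.3), so their posterior mean is Lipschitz in $y$. Hence $g$ and the derivatives $\partial_jg,\partial_j^2g$ grow at most quadratically. This justifies the differentiation below.

For $0\le v\le1$, let $Y=z+\sqrt v\,\varepsilon l$ with independent random signs, and let $G(v)=Eg(Y)$. Write $a_j=\sqrt v\,|l_j|$. Averaging over $\varepsilon_j$ and using the fundamental theorem of calculus,
$$G'(v)=\sum_{j\le n}\frac{l_j}{2\sqrt v}E[\varepsilon_j\partial_jg(Y)]=\frac12\sum_{j\le n}l_j^2\,E[w_j(Y_j)\,\partial_j^2g(Y)].$$
Here $w_j$ is the density of $z_j+\mathrm{Unif}[-a_j,a_j]$ divided by the density of $z_j+a_j\varepsilon_j$. Explicitly,
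$$0\le w_j(y)=\frac{\int_0^1e^{-a_j^2u^2/2}\cosh(a_juy)\,du}{e^{-a_j^2/2}\cosh(a_jy)}\le e^{l_j^2/2}.$$
Apply (8.1) with $c_j=l_j^2w_j(Y_j)$. This gives $G'\le2\tau\gamma G$, so $G(1)\le e^{2\tau\gamma}G(0)$. Integrating over $(y_j)_{j>m}$ and letting $m\to\infty$ proves (2.1).

If the absolute bias is at most $b$ at the origin and at all vertices, then (2.1) gives $Q(l)-b\le e^{2\tau\gamma}b$. ∎

Let $\Psi_m$ be defined by (1.5) with the sum restricted to $j\le m$. Then
$$\Psi_m\le\Psi\le\Psi_m+\rho_m.\tag{8.2}$$
The suprema defining $\Psi$ and $\Psi_m$ may be restricted to $u\le2$. Indeed, the sum divided by $u$ is nonincreasing, and $u/(1+e^u)$ decreases for $u\ge2$.

**Lemma 1.** *Under Assumption A, let $\sigma=1$ and $\delta=\max_{j\le m}\lambda_j\le1/10$. There is a prior with $\tau(\Pi)\le1+12\delta$ and*
$$\sup_\Sigma\Big\{E_x\int(Q(\theta)-Q(x))^2d\Pi_y\Big\}^{1/2}\le(1+C\delta)\Psi_m(1)+C(\rho_m+1).$$

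**Proof of Lemma 1.** Sums run over $j\le m$. Put $r=\Psi_m(1)$. If $r=0$, the point mass at zero suffices, so assume $r>0$.

*Step 1: the weights.* For $0\le b_j\le\lambda_j$, put
$$\beta=\sup_\Sigma\sum(\lambda_j-b_j)x_j^2,\qquad V=\sum\lambda_jb_j.$$
The function
$$\sum(\lambda_j-b_j)x_j^2+Vv-r(1+e^{2v})$$
is affine in $b$ and concave in $((x_j^2),v)$ for $v\ge0$. Its minimum over $b$ is
$$\sum\lambda_j\min(x_j^2,v\lambda_j)-r(1+e^{2v})\le0.$$
The minimax theorem (Sion, 1958) therefore provides $b$ such that
$$\beta+Vv\le r(1+e^{2v})\qquad\text{for all }v\ge0.\tag{8.3}$$

We may assume $V\ge2r$. Otherwise, move $b$ linearly towards $\lambda$. This does not increase $\beta$, which is at most $2r$ by (8.3). At $b=\lambda$ we have $r\le V\sup_v v/(1+e^{2v})<V/2$, so we reach a point with $V=2r$. There (8.3) holds because $2v\le e^{2v}-1$.

Taking $v=1/2$ in (8.3) gives $V<8r$. Thus $t_0=r/V$ lies in $(1/8,1/2]$. Define
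$$K(t)=r-V\int_{t_0}^t\Big(\frac1{2u}-1\Big)_+du,\qquad t\ge t_0.$$
This function is nonincreasing, and $K(\infty)=V/2-Vv_0$ with $v_0=\frac12\log(V/2r)\ge0$. By (8.3) at $v_0$,
$$\beta-r\le K(t)\le r.\tag{8.4}$$

*Step 2: the prior.* Set $\theta_j=0$ if $j>m$ or $b_j=0$. For the remaining coordinates put
$$d_j=4\lambda_jb_j^2,\qquad \eta=4\delta^2,\qquad \zeta(t)=(1-t)_+.$$
Then $d_j\le\eta b_j$ and $\sum d_j\le4\delta V$. Let $s_j$ solve
$$s_j'=b_j-\lambda_js_j^2+d_j\zeta,\qquad s_j(0)=0.$$
On $[0,1]$ we have $0\le s_j\le2b_jt$. Hence
$$\lambda_js_j^2\le d_j,\qquad |s_j'-b_j|\le d_j\le\eta b_j\qquad(t\le1).\tag{8.5}$$
After time $1$, $s_j$ increases towards $\sqrt{b_j/\lambda_j}\le1$ without reaching it. For $t\neq1$,
$$s_j''=-2\lambda_js_js_j'-d_j1_{\{t<1\}}.$$
Thus $s_j$ is concave, and
$$s_j'\le s_j/t,\qquad 2\lambda_j(s_j')^2\le-s_j''.\tag{8.6}$$
The second inequality follows from (8.5) when $t<1$, and from $s_j'\le s_j$ when $t>1$.

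Define $\chi$, up to a constant, by
$$2\chi'=\sum(b_j+d_j\zeta+\lambda_js_j)-K.$$
Give $t\in[t_0,\infty)$ the density $e^{-\chi}\prod(1-s_j)^{-1/2}$. Given $t$, let the $\theta_j$ be independent $N(0,s_j/(1-s_j))$ variables. This prior may be improper; it is made proper in Step 5.

Given $t$ and $y$,
$$\theta_j=s_jy_j+\sqrt{s_j}\,\xi_j,\tag{8.7}$$
with independent standard normal $\xi_j$. The posterior law $\nu$ of $t$ has density proportional to $e^\ell$, where $\ell=\frac12\sum s_jy_j^2-\chi$. Since $K\le r\le V/2<\sum b_j$, the derivative $\ell'$ has a negative limit at infinity. So $\nu$ is proper.

*Step 3: the Poincaré constant.* For $t>1$, we have $2\chi''=\sum\lambda_js_j'$. For $t<1$, (8.5) gives
$$2\chi''=\sum\lambda_js_j'-\sum d_j+V\Big(\frac1{2t}-1\Big)_+\ge(1-5\delta)V\max\Big(1,\frac1{2t}\Big),$$
and also $\sum\lambda_js_j'\le(1+\eta)V$. Because $(1+\eta)/(1-5\delta)\le1+11\delta$, in both cases
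$$\max\Big(1,\frac1{2t}\Big)\sum\lambda_js_j'\le2(1+11\delta)\chi''.\tag{8.8}$$
In particular, $\ell''<0$. Differentiating (8.7) with $\xi$ fixed, and using (8.6) and (8.8), we obtain
$$E_\xi\sum\lambda_j(\partial_t\theta_j)^2=\sum\lambda_j(s_j')^2\Big(y_j^2+\frac1{4s_j}\Big)\le(1+11\delta)(-\ell'').\tag{8.9}$$

We use the one-dimensional inequality of Brascamp and Lieb (1976). It states that if $\nu\propto e^\ell$ on an interval, with $\ell$ of class $C^1$, piecewise $C^2$ and $\ell''<0$, then
$$\operatorname{Var}_\nu(H)\le\int\frac{(H')^2}{-\ell''}\,d\nu.\tag{8.10}$$
For a test function $F$, put
$$H(t)=E_\xi F(\theta),\qquad \mathcal E(t)=E_\xi\sum\lambda_j^{-1}(\partial_jF)^2.$$
The Gaussian Poincaré inequality gives $\operatorname{Var}_\xi(F)\le\delta\,\mathcal E(t)$, since $s_j\le1$. By Cauchy–Schwarz and (8.9),
$$(H')^2\le(1+11\delta)(-\ell'')\,\mathcal E(t).$$
The decomposition $\operatorname{Var}(F)=\int\operatorname{Var}_\xi(F)\,d\nu+\operatorname{Var}_\nu(H)$ now proves (1.3) with constant $1+12\delta$, for every $y$.

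*Step 4: the risk.* Put
$$U=\sum b_j(y_j^2-1),\qquad \Delta=\sum d_j(y_j^2-1),\qquad M(t)=\sum\lambda_j(s_j^2y_j^2+s_j).$$
Then $M(t)=E(Q(\theta)\mid t,y)$, and the definitions give
$$2\ell'=U+\zeta\Delta-M+K.$$
Write $\nu[\cdot]$ for expectation under $\nu$, and let $p$ be the density of $\nu$ at $t_0$. Since $\nu[\ell']=-p$,
$$\hat Q_\Pi=U+\nu[K]+2p+\Delta\,\nu[\zeta].\tag{8.11}$$

Let $\|\cdot\|_x$ denote the norm of $L^2(P_x)$. For $x\in\Sigma$, we have $0\le Q_m(x)-E_xU\le\beta$. By (8.4), it follows that $|E_xU+\nu[K]-Q_m(x)|\le r$. Both $\|U-E_xU\|_x$ and $Q(x)-Q_m(x)$ are at most $\rho_m$. Therefore
$$\|U+\nu[K]-Q(x)\|_x\le r+2\rho_m.\tag{8.12}$$

It remains to bound the last two terms in (8.11). On $[t_0,1]$, (8.5) and $t_0>1/8$ give
$$M(t)\le\Delta+5\delta V+r+V(t-t_0),\qquad K(t)\ge r-3V(t-t_0).$$
Hence
$$2\ell'(t)\ge U-|\Delta|-5\delta V-4V(t-t_0)\qquad(t_0\le t\le1).\tag{8.13}$$
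We shall use two facts. First, $\|U\|_0\le\sqrt{2V}$ and $\|\Delta\|_0\le\eta\sqrt{2V}$. Second, a nonnegative function that is nonincreasing in every $y_j^2$ has its largest $L^2(P_x)$ norm at $x=0$, by stochastic ordering.

Let $N=|U|+|\Delta|+5\delta V+4\sqrt V+2$. By (8.13), $2\ell'\ge-N$ on $[t_0,t_0+1/N]$. Thus
$$\frac1p=\int_{t_0}^\infty e^{\ell(t)-\ell(t_0)}dt\ge\frac{e^{-1/2}}N.$$
The integral increases in every $y_j^2$, because $s_j$ is increasing. Consequently,
$$\|p\|_x\le\|p\|_0\le C(\delta V+\sqrt V+1).\tag{8.14}$$

Next, integration by parts gives $\nu[\zeta\ell']=-\zeta(t_0)p+\nu\{t<1\}\le1$. Together with (8.13), this yields
$$(U-|\Delta|)\,\nu[\zeta]\le5V+2.$$
The function $N_1=(|\Delta|-\eta U)_+$ is nonincreasing in every $y_j^2$, since $d_j\le\eta b_j$. So $\|N_1\|_x\le2\eta\sqrt{2V}$. Moreover,
$$|\Delta|\nu[\zeta]\le\eta U\nu[\zeta]+N_1\le\eta|\Delta|\nu[\zeta]+\eta(5V+2)+N_1.$$
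It follows that $\|\Delta\nu[\zeta]\|_x\le C\delta^2(V+\sqrt V+1)$.

Combine this with (8.11), (8.12) and (8.14). Since $V<8r$ and $\sqrt V\le\rho_m$, we obtain
$$\|\hat Q_\Pi-Q(x)\|_x\le(1+C\delta)r+C(\rho_m+1).$$

*Step 5: posterior spread and propriety.* We have $M'=\sum\lambda_js_j'(2s_jy_j^2+1)$. The formula for $s_j''$ and (8.8) imply $M'\le5(-\ell'')$. Since $s_j'\le2\lambda_j$, also $M'\le4\sum\lambda_j^2(1+y_j^2)$. Further,
$$\operatorname{Var}(Q\mid t,y)\le\sum\lambda_j^2(2+4y_j^2).$$
Applying (8.10) to $M$ gives
$$\operatorname{Var}_{\Pi_y}(Q)\le C\sum\lambda_j^2(1+y_j^2).$$
Its $P_x$-expectation is at most $C\rho_m^2$.

Finally, restrict $t$ to $[t_0,T]$, which makes the prior proper. Step 3 and the variance bound are unaffected. As $T\to\infty$, the Bayes estimators converge pointwise and are dominated by $\sum\lambda_j(y_j^2+1)$. They therefore converge in $L^4(P_0)$. The coordinates $x_1,\dots,x_m$ are bounded on $\Sigma$, so by Cauchy–Schwarz they converge in $L^2(P_x)$ uniformly over $\Sigma$. Taking $T$ large proves the lemma. ∎

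**Proof of Theorem 2.** For the lower bound, normalize to $\sigma=\tau=1$. Given $x\in\Sigma$ and $0<v\le1$, take $l_j^2=\min(x_j^2,v\lambda_j)$ for $j\le m$. The vertices and the origin lie in $\Sigma$, and $\gamma\le ve^{\delta/2}\le v+\delta$. Theorem 1 gives $R(1)\ge e^{-2\delta}\Psi_m(1)$. Now use (8.2).

For the upper bound, apply Lemma 1 after rescaling by $\tau'=\tau/(1+30\delta)$. The corresponding $\delta'$ is at most $2\delta$, and $(1+12\delta')\tau'\le\tau$. Since $\Psi_m(\tau')\le(1+30\delta)\Psi_m(\tau)$, we obtain
$$R(\tau)\le(1+C\delta)\Psi_m(\tau)+C(\rho_m+\tau).\tag{8.15}$$
This proves the claim if $\tau\le30\rho_m$.

Otherwise, put $\tau_1=30\rho_m$. We may apply (8.15) at $\tau_1$, because $\sigma^2\max_{j\le m}\lambda_j\le\rho_m$. Also $\Psi_m(\tau_1)\le\rho_m^2/\tau_1$. Hence $R(\tau)\le R(\tau_1)\le C\rho_m$. The same argument applies to the error of a posterior draw. ∎

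**Proof of Theorem 3.** Let
$$\varphi(a)=\sup_\Sigma\sum_j j^q\min(x_j^2,aj^q).$$
For $\Sigma_H$, the two terms in the minimum cross at $n=(L^2/a)^{1/(2\alpha+q+1)}$. As $a\to0$,
$$\varphi(a)\sim L^2n^{q-2\alpha}\Big(\frac1{2q+1}+\frac1{2\alpha-q}\Big).$$
For $\Sigma_E$, the ratio $j^q/j^{2\alpha}$ decreases. It is therefore optimal to set $x_j^2=aj^q$ on an initial segment. Its length $n$ satisfies $an^{2\alpha+q+1}\sim(2\alpha+q+1)L^2$, and $\varphi(a)\sim an^{2q+1}/(2q+1)$.

In both cases, $\varphi(a)\sim BL^{2(1-\omega)}a^\omega$. Since only $u\le2$ matters, $\Psi(\tau)$ is asymptotic to the right side of (4.1), uniformly in $\tau\ge\tau_0$.

Put
$$n_0=\sigma^{-2/(2\alpha+1)},\qquad n_\sigma=\sigma^{-4/(4\alpha+1)},\qquad n_\tau=(\tau/\sigma^4)^{1/(2\alpha+q+1)}.$$
Then $n_\tau\ge n_0$ and $\Psi(\tau)\asymp n_\tau^{q-2\alpha}$. For $m\le\lceil n_\sigma\rceil$, (3.1) gives
$$\rho_m^2\le C\{m^{2q-4\alpha}+\sigma^4n_\sigma^{2q+1}+\sigma^2(1+n_\sigma^{2q-2\alpha}\log n_\sigma)\}\le C(m^{2q-4\alpha}+\rho^2).$$
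For a fixed $D\ge1$, choose $m=\lceil\min(Dn_\tau,n_\sigma)\rceil$. Then
$$\rho_m\le C\{D^{q-2\alpha}\Psi(\tau)+\rho\},\qquad \delta\le CD^q(\tau_0/\tau)^{(2\alpha+1)/(2\alpha+q+1)}.$$
Under the conditions of ii), we have $\delta\to0$ and $\rho=o(\Psi(\tau))$. Apply Theorem 2 and then let $D\to\infty$. This proves ii).

Taking $D=1$ proves the upper bound in i) for $\tau\ge C_1\tau_0$, with $C_1$ large. For $\tau_0\le\tau\le C_1\tau_0$, use independent normal priors with large variance on the coordinates $j\le n_0$. Their Poincaré constant is at most $n_0^q\sigma^2=\tau_0$. As the variance increases, the Bayes estimator tends to $\sum_{j\le n_0}\lambda_j(y_j^2+\sigma^2)$. Its error is $O(\rho+n_0^{q-2\alpha})$, as required.

For the lower bound in i), the minimax bound gives $R(\tau)\ge c\rho$. For a small fixed $c_1\le1$, the hypercube
$$l_j^2=c_1n^{-2\alpha-1}\quad(n\le j\le2n),\qquad l_j=0\quad\text{otherwise},\tag{8.16}$$
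lies in $\Sigma$ and has $Q(l)\asymp n^{q-2\alpha}$. With $n=\lceil n_\tau\rceil$, we have $l_j^2\le\sigma^2$ and $\tau\gamma=O(1)$. Theorem 1 gives $R(\tau)\ge cn_\tau^{q-2\alpha}$. ∎

**Proof of Corollary 2.** Let $m_0\to\infty$ slowly. Put independent $N(0,1)$ priors on the first $m_0$ coordinates. Independently of these, use the prior of Theorem 2 for the problem formed by the remaining coordinates, truncated at $m=\lceil\min(n_\tau,n_\sigma)\rceil$. Poincaré inequalities tensorize, so $\tau(\Pi)\le\tau$.

For the second problem, $\delta\to0$ and $\Psi(\tau)=o(\sigma)$. The squared error of its truncated estimator is
$$O(m^{2q-4\alpha}+\sigma^4m^{2q+1}+\sigma^2m_0^{2q-2\alpha})=o(\sigma^2).$$
Thus the coordinates $j>m_0$ contribute $o_P(\sigma)$ to $Q(\theta)-Q(x)$. If $m_0$ grows slowly enough, the others contribute
$$2\sigma\sum_{j\le m_0}\lambda_jx_j(z_j+\xi_j)+o_P(\sigma),$$
where the $\xi_j$ are standard normal variables, independent of each other and of $y$. Since $\sum\lambda_j^2x_j^2<\infty$, the result follows. ∎

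**Proof of Theorem 4.** Let $\sigma=1$ and $A=\{\theta:|Q(\theta)-h|\le h/5\}$. For a vertex $x$, Bayes' formula gives
$$\Pi_{z\pm x}(A)=\frac{\int_Ae^{\pm\langle x,\theta\rangle}d\Pi_z}{\int e^{\pm\langle x,\theta\rangle}d\Pi_z}.$$
By Cauchy–Schwarz, the product of the two denominators is at least one. Comparing the minimum with the geometric and arithmetic means, we find
$$\min_\pm\Pi_{z\pm x}(A)\le\int_A\cosh\langle x,\theta\rangle\,d\Pi_z.$$
Let $J(z)$ be the average of the left side over the vertices. Since $\prod_j\cosh(l_j\theta_j)\le e^{\gamma_0Q(\theta)/2}$,
$$J(z)\le e^{\gamma_0h}\,\Pi_z(A).$$
The hypothesis gives $E(1-J)\le1/8$. By Markov's inequality, $J\ge1/2$ with probability at least $3/4$. Similarly, $\Pi_z\{Q\le h/5\}\ge1/2$ with probability at least $7/8$. This proves (5.1).

Suppose that $\Pi_z$ has logarithmic Sobolev constant $\tau$. The function $F=\min(\sqrt Q,\sqrt h)$ is a bounded limit of functions of finitely many coordinates that are 1-Lipschitz in the norm $\sqrt Q$. Herbst's inequality (Ledoux, 2001, Section 5.1) therefore gives
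$$Ee^{a(F(\theta)-F(\theta'))}\le e^{\tau a^2}$$
for independent posterior draws $\theta,\theta'$. The values of $F$ on the two sets in (5.1) differ by at least $\sqrt{h/5}$. Optimizing over $a$ yields
$$\tfrac14e^{-\gamma_0h}\le e^{-h/(20\tau)},$$
which gives the stated bound. ∎

**Proof of Corollary 3.** Use (8.16) with the largest $n$ for which $h=Q(l)\ge5r$. Then
$$h\asymp r\asymp n^{q-2\alpha},\qquad \gamma_0\asymp r^{1/\omega}/\sigma^4.$$
Since $r\ge\rho\ge\sigma^{4\omega/(1+\omega)}$, the product $\gamma_0h$ is bounded away from zero. Theorem 4 gives the first claim.

If $\alpha\le q+1/4$ and $r=O(\rho)$, then $\gamma_0h=O(1)$. Both probabilities in (5.1) are then bounded away from zero. The 1-Lipschitz function $\min(\sqrt Q,\sqrt h)$ consequently has posterior variance at least of order $h\asymp\rho$. ∎
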